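# Computing the Signed Distance between Ellipsoids from One Resultant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iwata, Nakatsukasa and Takeda showed that the signed distance between two overlapping ellipsoids in $\mathbb R^n$ can be computed in $O(n^6)$ time, when arithmetic and eigenvalue computations are exact and an eigenvalue problem of order $N$ costs $O(N^3)$. We give a short elementary proof in the same model. We first show that a single scalar parameter reduces the problem to a point–ellipsoid problem. We then show that an optimal value of this parameter is a zero of a nonzero polynomial of degree $O(n^2)$, read off from the resultant of two scalar polynomials. The resulting algorithm returns the signed distance and a minimum-norm point on the boundary of the Minkowski difference. Its output is exact for every pair of full-dimensional ellipsoids, including degenerate pairs for which the earlier algorithm solves a nearby problem.

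**Key words.** ellipsoids, signed distance, non-convex optimization, KKT conditions, resultant

**AMS subject classifications.** 90C26, 65K05, 68W30

## 1. Introduction

For $b\in\mathbb R^n$ and a symmetric positive definite matrix $A$, let $E(b,A)$ be the ellipsoid $\{x : (x-b)^\top A^{-1}(x-b)\le 1\}$. Given $E_1=E(b_1,A_1)$ and $E_2=E(b_2,A_2)$, put

$$d=b_1-b_2,\qquad s_i(w)=\sqrt{w^\top A_iw},\qquad h(w)=s_1(w)+s_2(w)-d^\top w .$$

The signed distance between the two ellipsoids is

$$\operatorname{dist}(E_1,E_2)=-\min_{\|w\|=1}h(w), \tag{1.1}$$

where $\|\cdot\|$ is the Euclidean norm. Throughout, a *minimizer* of $h$ means a global minimizer on the unit sphere.

For disjoint ellipsoids, (1.1) is the ordinary distance, which convex optimization computes efficiently [10]. For overlapping ellipsoids it is minus the depth of penetration, a quantity of interest in collision detection and classification. The problem is then non-convex.

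Iwata, Nakatsukasa and Takeda [8] gave an $O(n^6)$ algorithm for the overlapping case. They dualize (1.1), relax the dual, and relate the Karush–Kuhn–Tucker (KKT) points of the relaxation to those of (1.1). The multipliers solve a two-parameter eigenvalue problem, which is analyzed through Kronecker products and matrix Bézoutians. Degenerate inputs go through regularity tests, a dimension reduction and, if necessary, a small change of the data.

Sakaue et al. [12] carried this method over to quadratic programs with two quadratic constraints, again changing the data in exceptional cases. Dolgopolik [4] adapted it to the distance between the boundaries of two ellipsoids. In another direction, Uteshev and Yashina [13] used discriminants to express the squared distance between non-intersecting quadrics as a zero of a univariate polynomial, assuming that this zero is simple.

This paper gives a shorter proof of the result of [8], with one treatment for all inputs. We count operations as in [8, 12]. Real arithmetic, comparisons and square roots are exact and have unit cost. The eigenvalues of an $N\times N$ matrix, with an orthonormal eigenbasis in the symmetric case, are obtained exactly at cost $O(N^3)$. In particular, a companion matrix gives the zeros of a polynomial of degree $N$ at cost $O(N^3)$.

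**Theorem 1.1.** *In this model, for all $b_1,b_2\in\mathbb R^n$ and all symmetric positive definite $A_1,A_2$, Algorithm 5.1 computes the following exactly in $O(n^6)$ time:*

1. *the signed distance $\operatorname{dist}(E_1,E_2)$ and a minimizer of $h$;*
2. *points $x_1\in E_1$, $x_2\in E_2$ such that $x_1-x_2$ has minimum norm on the boundary of the Minkowski difference $U=\{z_1-z_2: z_1\in E_1,\ z_2\in E_2\}$. This norm equals $|\operatorname{dist}(E_1,E_2)|$.*

The main observation is that one number suffices to recover a minimizer, namely the ratio $s_1/s_2$ at some minimizer. Every guess for this ratio yields a feasible point, so wrong guesses are harmless, and we need only a short list containing one correct guess. Moreover, the ratio behaves well under limits, which lets us pass from generic to arbitrary data by compactness.

The tools are classical. The outer ellipsoids in Section 2.1 come from ellipsoidal calculus [7, 9], and Section 2.2 follows the standard analysis of the trust-region subproblem [5, 11]. Taking the lowest-order coefficient of a deformed resultant is an idea of Canny [2], and limits of deformed problems are common in real algebraic geometry [1]. Our two polynomial equations are those of [8] in other variables (see Section 3.3), although no result of [8] is used in the proof.

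The remainder is arranged as follows. Section 2 reduces (1.1) to the search for one parameter. Section 3 derives a polynomial equation for it, and Section 4 makes that equation nontrivial for all inputs. Section 5 states the algorithm and proves Theorem 1.1.

## 2. Reduction to a single parameter

### 2.1. Outer ellipsoids

For $t>0$ and a unit vector $w$, define

$$A(t)=(1+t^{-1})A_1+(1+t)A_2,\qquad h_t(w)=\sqrt{w^\top A(t)w}-d^\top w,\qquad \tau(w)=\frac{s_1(w)}{s_2(w)} .$$

We call $t$ *optimal* if $t=\tau(w_*)$ for some minimizer $w_*$ of $h$.

**Lemma 2.1.** *If $t$ is optimal, then every minimizer of $h_t$ is a minimizer of $h$.*

*Proof.* The identity

$$w^\top A(t)w=(s_1+s_2)^2+(s_1-ts_2)^2/t$$

shows that $h(w)\le h_t(w)$, with equality when $t=\tau(w)$. If $w$ minimizes $h_t$ and $t=\tau(w_*)$ with $w_*$ minimizing $h$, then $h(w)\le h_t(w)\le h_t(w_*)=h(w_*)$. ∎

### 2.2. Solving the problem for a fixed parameter

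Minimizing $h_t$ is the signed distance problem for a point and one ellipsoid. We include its solution for completeness.

**Lemma 2.2.** *For each $t>0$, a minimizer of $h_t$ can be computed in $O(n^3)$ time.*

*Proof.* Write $A=A(t)$, and change orthonormal coordinates so that $A=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$ with $0<\alpha_1\le\dots\le\alpha_n$. We first find $y\le\alpha_1$ and $u\in\mathbb R^n$ with

$$(A-yI)u=d,\qquad u^\top Au=1. \tag{2.1}$$

Let $\psi(y)=\sum_i\alpha_id_i^2/(\alpha_i-y)^2$, and compute the zeros of the polynomial $(1-\psi(y))\prod_i(\alpha_i-y)^2$, which has degree $2n$. If it has a real zero $y<\alpha_1$, take $u=(A-yI)^{-1}d$.

Otherwise $\psi<1$ on $(-\infty,\alpha_1)$, because $\psi$ is continuous there and tends to $0$ at $-\infty$. Letting $y\uparrow\alpha_1$ shows that $d_i=0$ whenever $\alpha_i=\alpha_1$. It also shows that $u^\top Au\le1$ for the vector with $u_i=d_i/(\alpha_i-\alpha_1)$ if $\alpha_i>\alpha_1$ and $u_i=0$ otherwise. Taking $y=\alpha_1$ and replacing $u_1$ by $\sqrt{(1-u^\top Au)/\alpha_1}$ gives (2.1). All of this takes $O(n^3)$ time.

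We claim that $u/\|u\|$ minimizes $h_t$. Every unit vector has the form $z/\|z\|$ with $z^\top Az=1$, and the value of $h_t$ there is $(1-d^\top z)/\|z\|$. For $z=u$ this equals $y\|u\|$ by (2.1). It therefore suffices to prove $d^\top z\le 1-y\|u\|\|z\|$. If $y\le0$, the Cauchy–Schwarz inequality gives

$$d^\top z=u^\top Az-y\,u^\top z\le1-y\|u\|\|z\| .$$

If $y>0$, then since $A-yI$ is positive semidefinite,

$$2d^\top z=2u^\top(A-yI)z\le 2-y(\|u\|^2+\|z\|^2)\le2-2y\|u\|\|z\| . \qquad ∎$$

## 3. Finding an optimal parameter

### 3.1. KKT conditions and the resultant

Since $h$ is smooth away from the origin, each minimizer $w$ satisfies

$$\frac{A_1w}{s_1(w)}+\frac{A_2w}{s_2(w)}-d=\varphi w \tag{3.1}$$

for some $\varphi\in\mathbb R$. Multiplying by $w^\top$ shows that $\varphi=h(w)$.

For variables $t$ and $y$, put

$$N=A_1+tA_2-yI,\qquad p=\det N,\qquad v=\operatorname{adj}(N)\,d,$$

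where $\operatorname{adj}$ denotes the adjugate, and define

$$f(t,y)=p^2-v^\top A_1v,\qquad g(t,y)=p^2-t^2\,v^\top A_2v. \tag{3.2}$$

The entries of $v$ have degree less than $n$ in $y$, so $f$ and $g$ are monic of degree $2n$ in $y$. Let $R(t)$ be their resultant with respect to $y$.

We use the following textbook facts [6]. The resultant of two monic polynomials of degree $2n$ is the determinant of their $4n\times4n$ Sylvester matrix, whose nonzero entries are their coefficients. It vanishes if and only if the polynomials have a common complex zero. For numerical coefficients, the Euclidean algorithm computes it in $O(n^2)$ operations.

**Lemma 3.1.** *Every optimal $t$ satisfies $R(t)=0$.*

*Proof.* Let $t=\tau(w)$ for a minimizer $w$, and put $u=w/s_1(w)$ and $y=\varphi s_1(w)$. By (3.1) and the definitions,

$$Nu=d,\qquad u^\top A_1u=1,\qquad t^2u^\top A_2u=1 .$$

Hence $v=\operatorname{adj}(N)Nu=pu$, whether or not $N$ is singular. Substituting in (3.2) gives $f(t,y)=g(t,y)=0$. ∎

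### 3.2. The resultant is nonzero in the generic case

**Lemma 3.2.** *If no eigenvector of $A_1$ is orthogonal to $d$, then $R(0)\ne0$.*

*Proof.* The eigenvalues of $A_1$ are simple, since a larger eigenspace would contain a nonzero vector orthogonal to $d$. They are the only zeros of $g(0,y)=\det(A_1-yI)^2$. Let $y$ be one of them, with unit eigenvector $q$. Then $\operatorname{adj}(A_1-yI)=c\,qq^\top$ with $c\neq0$, so $v=c(q^\top d)q\ne0$ and $f(0,y)=-v^\top A_1v<0$. Thus $f(0,\cdot)$ and $g(0,\cdot)$ have no common zero. ∎

### 3.3. Connection with the two-parameter eigenvalue problem

This subsection is not needed for the proof. The $2n\times2n$ matrices $M_1(\lambda,\mu)$, $M_2(\lambda,\mu)$ of [8] satisfy, for $\mu\ne0$,

$$\det M_1=(-1)^n\mu^{2n}f(\lambda/\mu,\lambda),\qquad \det M_2=(-1)^n\mu^{2n}g(\lambda/\mu,\lambda).$$

Lemma 3.1 is thus a scalar form of [8, Lemma 3.1]. Under the hypothesis of Lemma 3.2, the system $f=g=0$ has finitely many solutions, since $R$ has finitely many zeros and each allows at most $2n$ values of $y$. This is the role that Theorem 4.4 plays in [8].

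## 4. Degenerate case analysis

The polynomial $R$ can vanish identically; for example, $f=g$ when $d=0$. To cover all inputs, we join the data to a fixed generic instance. Let $e=(1,\dots,1)^\top$ and

$$A_1^\epsilon=(1-\epsilon)A_1+\epsilon\operatorname{diag}(1,2,\dots,n),\qquad d^\epsilon=(1-\epsilon)d+\epsilon e .$$

The matrix $A_1^\epsilon$ is positive definite for $0\le\epsilon\le1$. Let $f^\epsilon,g^\epsilon,h^\epsilon,\tau^\epsilon$ and $R(t,\epsilon)$ be the objects above for the data $(A_1^\epsilon,A_2,d^\epsilon)$.

The entries of $A_1^\epsilon+tA_2-yI$ and $d^\epsilon$ are affine in $(t,y,\epsilon)$. Hence $f^\epsilon$ and $g^\epsilon$ are polynomials in $(t,y,\epsilon)$ of total degree at most $2n+2$. Their Sylvester determinant $R(t,\epsilon)$ is then a polynomial of total degree at most

$$m:=4n(2n+2).$$

Lemma 3.2 applies at $\epsilon=1$ and gives $R(0,1)\neq0$. We can therefore write

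$$R(t,\epsilon)=\epsilon^k\bigl(F(t)+\epsilon\,G(t,\epsilon)\bigr) \tag{4.1}$$

with $k\ge0$ and polynomials $F$ and $G$, where $F\not\equiv0$ and $\deg F\le m$.

**Lemma 4.1.** *Some positive zero of $F$ is optimal for the original data.*

*Proof.* Take $\epsilon_j\in(0,1]$ with $\epsilon_j\to0$, and let $w_j$ minimize $h^{\epsilon_j}$. After passing to a subsequence, $w_j$ converges to a unit vector $w_*$. Both $h^\epsilon(w)$ and $\tau^\epsilon(w)$ are continuous in $(\epsilon,w)$ for $0\le\epsilon\le1$ and $\|w\|=1$. Taking the limit in $h^{\epsilon_j}(w_j)\le h^{\epsilon_j}(w)$ shows that $w_*$ minimizes $h$. Also $t_j:=\tau^{\epsilon_j}(w_j)\to\tau(w_*)>0$.

By Lemma 3.1, $R(t_j,\epsilon_j)=0$, so $F(t_j)+\epsilon_jG(t_j,\epsilon_j)=0$. In the limit, $F(\tau(w_*))=0$. ∎

For a small illustration, let $n=1$ and $d=0$. Then $R(t,\epsilon)=\epsilon^4(A_1^\epsilon-t^2A_2)^2$. Although $R(t,0)$ vanishes identically, $F(t)=(A_1-t^2A_2)^2$ has the optimal parameter $\sqrt{A_1/A_2}$ as a zero.

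## 5. The algorithm

### 5.1. Outline and correctness

---

**Algorithm 5.1.** Signed distance between $E_1$ and $E_2$.

1. Compute the polynomial $R(t,\epsilon)$ and read off $F$ from (4.1).
2. For each positive zero $t$ of $F$, compute a minimizer of $h_t$ by Lemma 2.2, using the original data.
3. Among these vectors, choose $w$ with the smallest value of $h$. Return $w$, the value $-h(w)$, and
$$x_1=b_1-A_1w/s_1(w),\qquad x_2=b_2+A_2w/s_2(w).$$

---

By Lemmas 4.1 and 2.1, one of the unit vectors found in Step 2 minimizes $h$. Hence the vector $w$ chosen in Step 3 minimizes $h$, and $\operatorname{dist}(E_1,E_2)=-h(w)$. This is the first assertion of Theorem 1.1.

For the second, put $\rho=h(w)$. By the Cauchy–Schwarz inequality, every unit vector $w'$ satisfies

$$\min_{x\in U}\,x^\top w'=-h(w'). \tag{5.1}$$

We have $x_i\in E_i$, and (3.1) gives $x_1-x_2=-\rho w$. This point has norm $|\rho|$. It attains the minimum in (5.1) for $w'=w$, so it lies on the boundary of $U$.

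Now let $x$ be any boundary point of $U$. If $\rho<0$, then $\|x\|\ge x^\top w\ge-\rho$ by (5.1). If $\rho\ge0$, take a supporting hyperplane of the convex set $U$ at $x$. Its inward unit normal $w'$ satisfies $x^\top w'=-h(w')\le-\rho$, so $\|x\|\ge\rho$. In both cases $\|x\|\ge|\rho|$, as required.

### 5.2. Complexity analysis

Step 1 uses evaluation and interpolation, as in Collins [3]. A polynomial in a fixed number $r$ of variables, of degree less than $K$ in each, is recovered from its values on a $K\times\dots\times K$ grid in $O(K^{r+1})$ operations. One applies univariate interpolation, at cost $O(K^2)$ per line, along each axis in turn. The computation has three stages.

1. Evaluate $f^\epsilon$ and $g^\epsilon$ on a grid of $(2n+3)^3$ points with $t>0$, $y<0$ and $0\le\epsilon\le1$. At these points $N=A_1^\epsilon+tA_2-yI$ is positive definite, so Gaussian elimination gives $p$ and $v=pN^{-1}d^\epsilon$ in $O(n^3)$ operations. Interpolating then gives all coefficients of $f^\epsilon$ and $g^\epsilon$. The cost is $O(n^6)$.
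2. Evaluate $R$ on a grid of $(m+1)^2$ points $(t,\epsilon)$. Substituting a value of $\epsilon$ into $f^\epsilon$ and $g^\epsilon$ costs $O(n^3)$. For each $t$, a further substitution and the Euclidean algorithm cost $O(n^2)$. The cost is $O(mn^3+m^2n^2)=O(n^6)$.
3. Interpolate $R$, at cost $O(m^3)=O(n^6)$.

In Step 2, the zeros of $F$ cost $O(m^3)=O(n^6)$, and the at most $m$ uses of Lemma 2.2 cost $O(n^5)$. Step 3 costs $O(mn^2)=O(n^4)$. This completes the proof of Theorem 1.1. ∎

## 6. Conclusion and discussion

We have derived the $O(n^6)$ bound for the signed distance problem from a one-parameter reduction, a scalar resultant and a compactness argument. The proof needs no dual relaxation, multiparameter eigenvalue theory or classification of degenerate inputs.

The authors of [8] asked for a method that avoids perturbing the ellipsoids in degenerate cases. Algorithm 5.1 achieves this in the sense that its output is exact for the given ellipsoids. The parameter $\epsilon$ is only a variable of the polynomial $R$, and no small value has to be chosen for it.

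Theorem 1.1 is a statement about exact computation. We make no claim about bit complexity or floating-point stability. Polynomial coefficients can be a poorly conditioned representation, so the formulation of [8] may well be preferable in practice for generic data. It would be interesting to obtain the zeros of $F$ in a stable way, and to lower the exponent $6$.
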